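\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{On the sharp modulus of smooth fit for\\ optimal switching of degenerate diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
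\maketitle

\begin{abstract}
We consider optimal switching of possibly degenerate diffusions in $\R^n$, with a large discount rate and constant positive costs obeying the triangle inequality. The coefficients have bounded Lipschitz derivatives, the profits are Lipschitz and semiconvex, and in each regime the noise vector fields and their first brackets span $\R^n$. Away from degenerate points with several optimal switches, hence everywhere for two regimes, the value functions are $C^1$ and their gradients have the local modulus of continuity $r^a$ for $n\le2$, $\exp(-a\sqrt{|\log r|})$ for $n=3$ and $|\log r|^{-2/(n-3)}$ for $n\ge4$. This modulus is optimal for $n\ge4$, and optimal up to the constant $a$ for $n=3$. At the remaining points we obtain an explicit first order expansion with the same rate. For smooth data the kinks lie in submanifolds of codimension two, and with three regimes they can occur at any degenerate point.
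\end{abstract}

\noindent{\bf Key words:} Optimal switching, smooth fit, degenerate diffusion, H\"ormander condition, modulus of continuity.

\medskip
\noindent{\bf MSC Classification (2020):} 60G40, 93E20, 35H20, 35R35.

\section{Introduction}

A controller observes a process in $\R^n$ with dynamics
\[
dX_t=b_{I_t}(X_t)\,dt+\sigma_{I_t}(X_t)\,dW_t,
\]
and may change the regime $I_t\in\{1,\dots,d\}$ at stopping times. Regime $i$ yields the profit rate $f_i(X_t)$, and a move from $i$ to $j$ costs $g_{ij}$. Let $v_i(x)$ be the best expected discounted gain from state $x$ and regime $i$. Smooth fit is the statement that $v_i$ remains continuously differentiable where it becomes optimal to switch. We ask to what extent this holds when the matrices $\sigma_i$ are degenerate, and how continuous the gradient then is.

Pham \cite{pham} proved smooth fit for $n=1$, Lipschitz data and $\sigma_i>0$. For uniformly elliptic systems with smooth data, Sobolev regularity in any dimension goes back to Evans and Friedman \cite{EF} and Lenhart and Belbas \cite{LB}. Aleksanyan \cite{Al} studied optimal regularity for two regimes and the Laplacian when loops may have zero cost.

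In the degenerate case the closest results concern a single obstacle. Federico, Ferrari and Rosestolato \cite{FFR} show that semiconvex supersolutions are differentiable along the range of the diffusion matrix. De Angelis and Peskir \cite{DP} obtain $C^1$ regularity in all directions for optimal stopping, under a probabilistic regularity hypothesis on the unknown stopping boundary. For obstacle problems built on H\"ormander vector fields, the regularity estimates of \cite{DGS,Fr,MM} are intrinsic, and the free boundary in groups of step two is studied in \cite{DGP}. In step two, a bound on the intrinsic second derivatives bounds the derivatives in the missing directions, but does not make them continuous. For Kolmogorov operators, whose hypoellipticity comes from the drift and which we do not cover, see \cite{Bow,JKO}. We know of no earlier modulus of continuity for the full gradient in our setting.

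We assume that the columns of each $\sigma_i$ and their first Lie brackets span $\R^n$, with $C^{1,1}$ coefficients and semiconvex profits. No assumption is made on the switching regions. We prove three things.
\begin{itemize}
\item Outside the degenerate points at which several switches are optimal, $\nabla v_i$ is continuous with an explicit modulus. It is H\"older in the plane. For $n\ge3$ it need not be H\"older, even for two regimes and $C^\infty$ data. For $n\geq4$ the optimal modulus is $|\log r|^{-2/(n-3)}$.
\item At every point, $v_i$ agrees to first order, and with the same rate, with the maximum of finitely many affine functions given by the optimal destinations. This determines exactly where smooth fit fails.
\item With three regimes and smooth dynamics, suitable smooth profits make smooth fit fail at any prescribed degenerate point. For smooth data satisfying the bracket condition, the failure is confined to codimension two, and this is optimal.
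\end{itemize}
Our main theorem also includes nondegenerate Lipschitz data, so that it contains the theorem of \cite{pham}. That case is classical in substance and is not claimed as new.

The proof rests on the fact that a directional derivative of $v_i$ is almost a submartingale until the first switch. Near a switching point there is a thin tube on which this derivative is small, and L\'evy's area drives the process into the tube with a probability that we bound from below. The shape of the moduli, and the role of thin sets in producing them, are modelled on the work of Caffarelli and Friedman \cite{CF} on the temperature in the Stefan problem.

Section 2 sets up the problem and states the results. Section 3 collects the consequences of dynamic programming and the short-time estimates. Section 4 proves the regularity theorem, and Section 5 constructs the examples. The nondegenerate Lipschitz case is treated in the Appendix.

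\section{Problem formulation and main results}

Let $\I_d=\{1,\dots,d\}$ with $d\ge2$, and let $W$ be an $m$-dimensional Brownian motion on a filtered space satisfying the usual conditions. We are given $b_i:\R^n\to\R^n$, $\sigma_i:\R^n\to\R^{n\times m}$ and $f_i:\R^n\to\R$. Adding zero columns, we may suppose $m\ge n$. The columns of $\sigma_i$ are $\sigma_i^1,\dots,\sigma_i^m$, and $[V,V']=(DV')V-(DV)V'$ is the Lie bracket. We fix an open set $\Oc\subset\R^n$ and assume the following for all regimes.

\medskip
\noindent{\bf (H1)} $b_i$ and $\sigma_i$ are Lipschitz on $\R^n$.

\smallskip
\noindent{\bf (H2)} Either (H2a) holds for all $i$, or (H2b) holds for all $i$:
\begin{itemize}
\item[]{\bf (H2a)} $\rank\sigma_i(x)=n$ for every $x\in\Oc$.
\item[]{\bf (H2b)} $b_i$ and $\sigma_i$ are $C^1$ with Lipschitz derivatives on $\R^n$, $f_i+C|\cdot|^2$ is convex for some $C$, and the vectors $\sigma_i^k(x)$, $[\sigma_i^k,\sigma_i^l](x)$, $1\le k,l\le m$, span $\R^n$ for every $x\in\Oc$.
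\end{itemize}
\noindent{\bf (H3)} $f_i$ is Lipschitz on $\R^n$.

\smallskip
\noindent{\bf (H4)} $g_{ii}=0$, $g_{ij}>0$ for $i\ne j$, and $g_{ik}\le g_{ij}+g_{jk}$.

\medskip
A control is a sequence $(\tau_k,\iota_k)_{k\ge1}$, where the $\tau_k$ are stopping times increasing to infinity and $\iota_k\ne\iota_{k-1}$ is an $\mathcal F_{\tau_k}$-measurable regime. With $\tau_0=0$, $\iota_0=i$, $I_t=\iota_k$ on $[\tau_k,\tau_{k+1})$ and $X_0=x$, we define
\[
v_i(x)=\sup E\Big[\int_0^\infty e^{-\rho t}f_{I_t}(X_t)\,dt-\sum_{k\ge1}e^{-\rho\tau_k}g_{\iota_{k-1}\iota_k}\Big],
\]
the supremum being over all controls. As in \cite{pham}, the discount rate $\rho$ is always taken larger than a threshold depending on the $b_i$ and $\sigma_i$ (see Lemma \ref{lemconv}).

The obstacle, the switching region and the continuation region of regime $i$ are
\[
h_i=\max_{j\ne i}(v_j-g_{ij}),\qquad \Sc_i=\{v_i=h_i\},\qquad \Cc_i=\{v_i>h_i\}.
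\]
We distinguish the optimal switches from the regimes in which one ends up:
\[
T_i(x)=\{j\ne i: v_i(x)=v_j(x)-g_{ij}\},\qquad
J_i(x)=\{j\in\I_d: x\in\Cc_j,\ v_i(x)=v_j(x)-g_{ij}\}.
\]
Thus $T_i(x)=\emptyset$ and $J_i(x)=\{i\}$ on $\Cc_i$. By continuity of the $v_j$, $T_i(x')\subset T_i(x)$ for $x'$ near $x$. Hence the set
\[
\Uc_i=\{x\in\Oc:\ \#T_i(x)\le1\ \text{ or }\ \rank\sigma_i(x)=n\}
\]
is open. It contains $\Cc_i\cap\Oc$, and it equals $\Oc$ if $d=2$ or if (H2a) holds.

For $0<a\le1/5$ and $0<r\le1/e$, put
\[
\omega_a(r)=\begin{cases} r^a,& n\le2,\\ \exp\big(-a\sqrt{|\log r|}\big),& n=3,\\ |\log r|^{-2/(n-3)},& n\ge4.\end{cases}
\]
Set $\omega_a(0)=0$, and $\omega_a(r)=\omega_a(1/e)$ for $r>1/e$. For $n\ge4$ the parameter $a$ plays no role.

\begin{Theorem}\label{main}
Assume {\bf (H1)}--{\bf (H4)}, with $\rho$ large, and let $i\in\I_d$.
\begin{enumerate}
\item[(1)] The function $v_i$ is $C^1$ on $\Uc_i$. For every compact $\Gamma\subset\Uc_i$ there are $C,a>0$ such that
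\[
|\nabla v_i(x)-\nabla v_i(x')|\le C\,\omega_a(|x-x'|),\qquad x,x'\in\Gamma .
\]
\item[(2)] For every $x_0\in\Oc$, the set $J_i(x_0)$ is nonempty and there are $C,a>0$ such that
\[
\Big|v_i(x_0+y)-v_i(x_0)-\max_{j\in J_i(x_0)}\nabla v_j(x_0)\cdot y\Big|\le C|y|\,\omega_a(|y|),\qquad |y|\le1 .
\]
In particular, $v_i$ is differentiable at $x_0$ if and only if the vectors $\nabla v_j(x_0)$, $j\in J_i(x_0)$, coincide. Their differences always belong to $\ker\sigma_i(x_0)^\top$.
\item[(3)] If all $b_j,\sigma_j,f_j$ are $C^\infty$ on $\Oc$, the points of $\Oc$ where $v_i$ is not differentiable are contained in finitely many smooth submanifolds of codimension two.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{sharp}
The following hold for large $\rho$.
\begin{enumerate}
\item[(1)] For each $n\ge3$ there is a two-regime problem with $C^\infty$ data, satisfying {\bf (H1)}, {\bf (H2b)}, {\bf (H3)} and {\bf (H4)} with $\Oc=\R^n$, for which $\mu(r)=\sup_{|x|\le r}|\nabla v_1(x)-\nabla v_1(0)|$ satisfies
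\[
\limsup_{r\to0}\mu(r)\,|\log r|^{2/(n-3)}>0\quad(n\ge4),\qquad
\limsup_{r\to0}\mu(r)\,e^{a_1\sqrt{|\log r|}}>0\quad(n=3),
\]
for some $a_1>0$. In particular, $\nabla v_1$ is not H\"older continuous near $0$.
\item[(2)] Let $b,\sigma$ be smooth and Lipschitz, with $\rank\sigma(x_0)<n$. There is a three-regime problem with dynamics $(b,\sigma)$ in every regime, equal positive switching costs, and smooth profits with bounded derivatives, for which $v_1$ is not differentiable at $x_0$. For every $n\ge2$, codimension two is attained in Theorem \ref{main}(3).
\end{enumerate}
\end{Theorem}

\begin{Remark}
In the setting of \cite{pham}, extend the data from the invariant state interval to Lipschitz functions on $\R$, and let $\Oc$ be the interior of that interval. Then (H2a) holds and $\Uc_i=\Oc$, so Theorem \ref{main} contains the main theorem of \cite{pham}. We do not determine the best value of $a$ for $n=2,3$.
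\end{Remark}

\section{Dynamic programming and short-time estimates}

\begin{Lemma}\label{lemconv}
For $\rho$ large there is $L$ such that all $v_i$ and $h_i$ are $L$-Lipschitz. Under {\bf (H2b)}, we may choose $L$ so that $v_i+L|\cdot|^2$ and $h_i+L|\cdot|^2$ are convex.
\end{Lemma}

\begin{proof}
The argument is standard, see \cite{Kr}. Fix a control with finite expected cost, and let $X^\pm$ and $X$ start from $x\pm y$ and $x$. They pay the same switching costs. Gronwall's lemma gives $E|X_t^\pm-X_t|^4\le e^{Ct}|y|^4$, whence the Lipschitz bound for $\rho$ large.

Under (H2b), put $\Xi=X^++X^--2X$. Comparing with the value at the midpoint of $X^+$ and $X^-$, we get
\[
|\varphi(X^+)+\varphi(X^-)-2\varphi(X)|\le C|X^+-X^-|^2+C|\Xi|,\qquad\varphi\in\{b_j,\sigma_j\}.
\]
Hence $E|\Xi_t|^2\le Ce^{Ct}|y|^4$. In the same way, $f_j(X^+)+f_j(X^-)-2f_j(X)\ge-C|X^+-X^-|^2-C|\Xi|$. For $\rho$ large, the second difference of the gain is therefore at least $-C|y|^2$, uniformly in the control. Semiconvexity is preserved by suprema.
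\end{proof}

For a function $u$ with $u+L|\cdot|^2$ convex, we write
\[
\partial u(x)=\{p: u(x+y)\ge u(x)+p\cdot y-L|y|^2\ \text{ for all }y\}.
\]
We use the usual facts of convex analysis. This set is the convex hull of the limits of gradients at nearby points. It is a singleton exactly when $u$ is differentiable at $x$. The subdifferential of a finite maximum is the convex hull of those of the active functions. Finally,
\[
D^eu(x):=\lim_{\delta\downarrow0}\frac{u(x)-u(x-\delta e)}{\delta}=\min_{p\in\partial u(x)}p\cdot e .
\]

We now fix a regime $i$ and write $u,h,\Sc,b,\sigma,f$ for $v_i,h_i,\Sc_i,b_i,\sigma_i,f_i$. Let $X^x$ be the diffusion that starts from $x$ and stays in regime $i$, with generator $\Lc=\frac12{\rm tr}(\sigma\sigma^\top D^2)+b\cdot\nabla$. The dynamic programming principle \cite{TY,pham}, applied at the first switch, gives
\begin{equation}\label{stop}
u(x)=\sup_\tau E\Big[\int_0^\tau e^{-\rho t}f(X_t^x)\,dt+e^{-\rho\tau}h(X^x_\tau)\Big].
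\end{equation}
By the general theory of optimal stopping \cite[Chapter I]{PS}, every bounded stopping time $\theta$ satisfies
\begin{equation}\label{mart}
u(x)\ge E\Big[\int_0^\theta e^{-\rho t}f(X_t^x)\,dt+e^{-\rho\theta}u(X^x_\theta)\Big],
\end{equation}
with equality if $\theta$ does not exceed the entry time of $X^x$ into $\Sc$.

Fix a compact set $\Gamma\subset\Oc$. Constants $c,C>0$ depend only on the data and on $\Gamma$, unless stated otherwise. For $x$ in a fixed bounded neighbourhood of $\Gamma$ and $t\le4$, (H1) and Doob's inequality give
\begin{equation}\label{flow}
E\sup_{s\le t}|X^{x+y}_s-X_s^x-y|\le C|y|\sqrt t,\qquad
E\sup_{s\le t}|X_s^x-x-\sigma(x)W_s|\le Ct .
\end{equation}
Combining the second bound with \eqref{mart}, we obtain
\begin{equation}\label{gauss}
E\,u(x+\sigma(x)W_t)\le u(x)+Ct .
\end{equation}

\emph{From here to the end of Section 4 we assume {\bf (H2b)}.} Let $x_0\in\Gamma$ and write
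\[
\sigma_0=\sigma(x_0),\qquad \Bc_0z=\sum_{k<l}z^{kl}[\sigma^k,\sigma^l](x_0).
\]
The map $(\alpha,z)\mapsto\sigma_0\alpha+\Bc_0z$ is onto $\R^n$. By compactness it has a linear right inverse of norm at most $C$. Displacements from $x_0$ will be measured by the continuous gauge
\[
\|y\|=\inf_{\xi\in\R^m}\big(|\xi|+|y-\sigma_0\xi|^{1/2}\big),\qquad c\min(|y|,1)\le\|y\|\le|y|^{1/2}.
\]
If $\|x-x_0\|<r$, then $x=x_0+r\sigma_0\xi+r^2\zeta$ with $|\xi|,|\zeta|\le1$.

\begin{Lemma}\label{lemexp}
Let $x=x_0+r\sigma_0\xi+r^2\zeta$ with $r\le1$ and $|\xi|,|\zeta|\le1$. Put $Y_s=\xi+W_{r^2s}/r$ and $Z_s^{kl}=\frac12\int_0^s(Y^kdY^l-Y^ldY^k)$. Then
\begin{equation}\label{taylor}
X^x_{r^2s}=x_0+r\sigma_0Y_s+r^2\big(\Psi(s,Y_s)+\Bc_0Z_s\big)+\mathcal R_s,\qquad E\sup_{s\le2}|\mathcal R_s|\le Cr^3,
\end{equation}
where
\[
\Psi(s,y)=\zeta+sb(x_0)+\frac12\sum_{k,l}(y^ky^l-\xi^k\xi^l-\delta_{kl}s)\,D\sigma^l(x_0)\sigma^k(x_0).
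\]
Moreover, $E\sup_{s\le2}\|X^x_{r^2s}-x_0\|^2\le Cr^2$.
\end{Lemma}

\begin{proof}
The supremum over $s\le2$ of $|X^x_{r^2s}-x_0|$ is $O(r)$ in $L^4$. That of $|X^x_{r^2s}-x_0-r\sigma_0Y_s|$ is $O(r^2)$ in $L^2$. This gives the last assertion, and also, in $L^2$,
\[
b(X^x_{r^2s})=b(x_0)+O(r),\qquad
\sigma^l(X^x_{r^2s})=\sigma^l(x_0)+rD\sigma^l(x_0)\sigma_0Y_s+O(r^2).
\]
Insert these into the equation for $X^x$ and apply Doob's inequality. Then \eqref{taylor} follows from $\int_0^sY^kdY^l=\frac12(Y_s^kY_s^l-\xi^k\xi^l-\delta_{kl}s)+Z_s^{kl}$ and the antisymmetry of $Z$.
\end{proof}

For $\xi=0$, the law of $(Y_1,(Z_1^{kl})_{k<l})$ is the heat kernel of the free nilpotent group of step two. \emph{It has a smooth, strictly positive density with integrable gradient}, by the Gaussian bounds of \cite[Chapter IV]{VSC}. Changing $\xi$ acts on $(Y,Z)$ by an affine map of determinant one, and changing $s$ acts by scaling. The density of $(Y_s,Z_s)$ is therefore bounded below on bounded sets, uniformly in $|\xi|\le1$ and $1\le s\le2$.

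Let $s_0\ge0$ be the $n$-th singular value of $\sigma_0$. For $0<r\le1$ define
\[
\lambda=r(r+s_0),\qquad\text{so that}\quad r^2\le\lambda\le Cr .
\]
For each $e\in\R^n$ there is $\alpha$ with $\sigma_0\alpha=s_0e$ and $|\alpha|\le|e|$. Thus
\begin{equation}\label{lambda}
\lambda e=r\sigma_0\alpha+r^2e,\qquad\text{and in particular}\quad \|y\|\le2r\ \text{ whenever }|y|\le\lambda .
\end{equation}
This choice of $\lambda$ makes the next estimate uniform across changes in the rank of $\sigma$. For $0<\eta\le1$, let $\capa(\eta)$ equal $1$ if $n\le2$, $(1+2|\log\eta|)^{-1}$ if $n=3$, and $\eta^{n-3}$ if $n\ge4$.

\begin{Lemma}\label{lemhit}
Fix $\eps_0\in(0,1]$, on which the constants may also depend. Let $r\le c$, $\sqrt r\le\eta\le1$, $|e_*|\le2$, and
\[
\mathcal T=\{x_0+\lambda(e_*+\zeta')+r\sigma_0\xi':\ |\zeta'|\le\eps_0,\ |\xi'|\le\eta\}.
\]
If $\|x-x_0\|<r$, then
\[
P\big(X^x_t\in\mathcal T\text{ for some }t\le2r^2\big)\ge c\capa(\eta)-Cr .
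\]
\end{Lemma}

\begin{proof}
Write $\lambda e_*=r\sigma_0\alpha_*+r^2e_*$ with $|\alpha_*|\le2$. The singular value decomposition gives an orthogonal projection $\Pi$ of $\R^m$, of rank $n-1$, with $|\sigma_0(I-\Pi)|\le s_0$. Use the right inverse to define continuous functions $\alpha(s,y)$ and $z(s,y)$, bounded by $C$ for $s\le2$ and $|y|\le4$, such that
\[
\sigma_0\alpha(s,y)+\Bc_0z(s,y)=e_*-\Psi(s,y).
\]
For a small constant $\eps_1>0$, let $\mathcal E$ be the closed set of $(s,y,z)$ with $1\le s\le2$ and
\[
|\Pi(y-\alpha_*)|\le\eta/2,\qquad|(I-\Pi)(y-\alpha_*)|\le\eps_1,\qquad|z-z(s,y)|\le\eps_1 .
\]
If $(s,Y_s,Z_s)\in\mathcal E$, then \eqref{taylor} becomes
\begin{align*}
X^x_{r^2s}={}&x_0+\lambda e_*+r\sigma_0\big[\Pi(Y_s-\alpha_*)-r\alpha(s,Y_s)\big]\\
&+\big[r\sigma_0(I-\Pi)(Y_s-\alpha_*)+r^2\Bc_0(Z_s-z(s,Y_s))+\mathcal R_s\big].
\end{align*}
The first square bracket has norm at most $\eta/2+Cr\le\eta$. The second has norm at most $C\eps_1\lambda+|\mathcal R_s|$. Choose $\eps_1$ with $C\eps_1\le\eps_0/2$. Then $X^x_{r^2s}\in\mathcal T$ unless $\sup|\mathcal R|>\eps_0r^2/2$, an event of probability at most $Cr$.

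It remains to estimate the probability $P_{\mathcal E}$ that $(s,Y_s,Z_s)$ hits $\mathcal E$. By the lower bound on the density, the expected time spent in $\mathcal E$ is at least $c\eta^{n-1}$. While the process is in $\mathcal E$, the $(n-1)$-dimensional Brownian motion $\Pi Y$ lies in a fixed ball of radius $\eta/2$. The strong Markov property at the hitting time gives
\[
c\eta^{n-1}\le C\,P_{\mathcal E}\int_0^1\min(1,\eta/\sqrt s)^{n-1}ds\le C\,P_{\mathcal E}\,\frac{\eta^{n-1}}{\capa(\eta)} .\qedhere
\]
\end{proof}

\section{The smooth-fit property}

We begin inside the continuation region. The proof balances the error of a short-time expansion against the cost of shifting its law, a device borrowed from Fournier and Printems \cite{FP}.

\begin{Lemma}\label{lemint}
Let $x_0\in\Gamma\setminus\Sc$ and $R=\min(1,\dist(x_0,\Sc))$. Then $u$ is differentiable at $x_0$, and
\[
|p-\nabla u(x_0)|\le CR^{-1}|x-x_0|^{1/5}\qquad\text{for all }x\in\R^n,\ p\in\partial u(x).
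\]
\end{Lemma}

\begin{proof}
Let $0<\delta=|y|\le1$. Put $\varphi(x)=u(x+y)-u(x)$ and $\Delta(x)=\varphi(x)-\varphi(x-y)$. Then $|\varphi|\le L\delta$, and $\varphi$ is $2L$-Lipschitz. We claim that
\begin{equation}\label{second}
\Delta(x_0)\le CR^{-1}\delta^{6/5}.
\end{equation}
This is trivial if $\delta>R/2$. Otherwise let $r=\delta^{2/5}$, and let $\theta$ be the minimum of $r^2$ and the entry times of $X^{x_0\pm y}$ into $\Sc$. By \eqref{flow}, $P(\theta<r^2)\le Cr/R$. Apply \eqref{mart} as an equality at $x_0\pm y$ and as an inequality at $x_0$. With \eqref{flow}, this gives
\[
\Delta(x_0)\le E\Delta(X^{x_0}_\theta)+C\delta r\le E\Delta(X^{x_0}_{r^2})+C\delta r/R .
\]
By Lemma \ref{lemexp} with $\xi=\zeta=0$, we have $X^{x_0}_{r^2}=\Phi(Y_1,Z_1)+\mathcal R_1$, where
\[
\Phi(y',z)=x_0+r\sigma_0y'+r^2(\Psi(1,y')+\Bc_0z).
\]
Write $y=\sigma_0\alpha+\Bc_0\beta$ with $|\alpha|+|\beta|\le C\delta$. Since $\Psi(1,\cdot)$ is a quadratic form plus a constant,
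\[
\Phi(y'-\alpha/r,\,z-\beta/r^2)=\Phi(y',z)-y+O(r\delta|y'|+\delta^2).
\]
The density of $(Y_1,Z_1)$ has integrable gradient, so this shift changes its law by at most $C\delta/r^2$ in total variation. Hence
\[
E\Delta(X^{x_0}_{r^2})\le C\big(r^3+r\delta+\delta^2+\delta\cdot\delta/r^2\big)\le C\delta^{6/5},
\]
which proves \eqref{second}.

Let $q\in\partial u(x_0)$. The subgradient inequalities at $\pm y$ and \eqref{second} give
\[
|u(x_0+y)-u(x_0)-q\cdot y|\le CR^{-1}|y|^{6/5},\qquad|y|\le1 .
\]
So $q=\nabla u(x_0)$. If $p\in\partial u(x)$ and $|y|=|x-x_0|\le1/2$, then
\[
p\cdot y\le u(x+y)-u(x)+L|y|^2\le q\cdot y+CR^{-1}|y|^{6/5}.
\]
This is the required estimate. For $|x-x_0|>1/2$ it follows from the Lipschitz bound.
\end{proof}

The next lemma is a form of the partition property in \cite{pham}. It uses only (H4).

\begin{Lemma}\label{lempart}
If $j\in T_i(x)$, then $T_j(x)\subset T_i(x)\setminus\{j\}$. The set $J_i(x)$ is never empty, and $J_i(x)=\bigcup_{j\in T_i(x)}J_j(x)$ for $x\in\Sc_i$.
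\end{Lemma}

\begin{proof}
Let $k\in T_j(x)$, so that $v_i(x)=v_k(x)-g_{ij}-g_{jk}$. Since the costs are positive, $k\ne i$. As $v_i\ge v_k-g_{ik}\ge v_k-g_{ij}-g_{jk}$, we get $k\in T_i(x)$. This proves the first assertion. The formula for $J_i(x)$ follows from it and the definitions. Nonemptiness follows by induction on $\#T_i(x)$.
\end{proof}

We also need a quantitative version of the differentiability along the range of $\sigma$ proved in \cite{FFR}.

\begin{Lemma}\label{lemgrowth}
Let $x_0\in\Gamma$ and $q\in\partial u(x_0)$. The nonnegative convex function
\[
w(y)=u(x_0+y)-u(x_0)-q\cdot y+L|y|^2
\]
satisfies $w(\sigma_0\xi)\le C|\xi|^2$ for $|\xi|\le2$. Consequently $\sigma_0^\top(q'-q)=0$ for all $q'\in\partial u(x_0)$.
\end{Lemma}

\begin{proof}
By \eqref{gauss}, $Ew(\sigma_0W_t)\le Ct$. Take $t=|\xi|^2$. By convexity, $w(\sigma_0\xi)$ is at most the mean of $w(\sigma_0\,\cdot)$ over the ball of centre $\xi$ and radius $|\xi|$. On this ball the density of $W_t$ is at least $c|\xi|^{-m}$, so the mean is at most $C\,Ew(\sigma_0W_t)$. The last assertion follows from $w(y)\ge(q'-q)\cdot y$.
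\end{proof}

The main step transfers first order information from the obstacle to the value function. We use freely that $\omega_a$ is nondecreasing and at most $1$, that $r^{1/5}\le C\omega_a(r)$ for $r\le1$, and that
\begin{equation}\label{omega}
\omega_a(Nr^\beta)\le C_{N,\beta}\,\omega_{a\beta}(r)\qquad(N\geq1,\ 0<\beta\le1).
\end{equation}

\begin{Proposition}\label{key}
There is $a_0\in(0,1/5]$, depending only on the data and $\Gamma$, such that for all $a\in(0,a_0]$ and $A_0>0$ there is $A_1$ with the following property. Let $x_0\in\Gamma$, and let $K\subset\partial u(x_0)$ be the convex hull of at most $d$ points. If
\begin{equation}\label{hyp}
\dist(p,K)\le A_0\,\omega_a(|x-x_0|)\qquad\text{for all }x\in\R^n,\ p\in\partial h(x),
\end{equation}
then
\[
\dist(p,K)\le A_1\,\omega_{a/2}(|x-x_0|)\qquad\text{for all }x\in\R^n,\ p\in\partial u(x).
\]
\end{Proposition}

\begin{proof}
Write $\omega=\omega_a$. After enlarging $A_0$, we may replace $|x-x_0|$ by $\|x-x_0\|$ in \eqref{hyp}. Put
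\[
\pi(e)=\max_{q\in K}q\cdot e,\qquad G_e=D^eu-\pi(e).
\]
For $0<\eps<1/2$ define the finite number
\[
A=\max\Big(0,\ \sup_{x\in\R^n,\,|e|=1}\frac{G_e(x)}{\omega(\eps+\|x-x_0\|)}\Big).
\]
At points of differentiability of $u$, and hence everywhere by taking limits and convex hulls,
\begin{equation}\label{apriori}
\dist(p,K)\le A\,\omega(\eps+\|x-x_0\|),\qquad p\in\partial u(x).
\end{equation}
It suffices to bound $A$ independently of $\eps$, $x_0$ and $K$. Indeed, we may then let $\eps\to0$ and use $\|y\|\le|y|^{1/2}$ and \eqref{omega}.

Suppose that $A\ge\max(1,2A_0)$. Choose $x$ and a unit vector $e$ such that
\[
G_e(x)\ge(1-\eps)M,\qquad\text{where}\quad r=\eps+\|x-x_0\|,\quad M=A\,\omega(r).
\]
Then $M\le4L$. If $r\ge r_0$, this gives $A\le4L/\omega(r_0)$. So we may assume $r<r_0$, where $r_0$ is small and may depend on $a$. The constants $c,C$ below do not depend on $a$, $A_0$ or $\eps$.

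\medskip
\noindent{\bf 1.} \emph{A tube on which $G_e$ is small.}
As $q$ runs over the points generating $K$, the convex cones $\{y:q\cdot y=\pi(y)\}$ cover $\R^n$. One of them fills at least a fraction $1/d$ of $B_{1/32}(0)$. By John's ellipsoid theorem, it contains a closed ball $\bar B_{\eps_0}(\zeta_*)\subset B_{1/32}(0)$ with $\eps_0=\eps_0(n,d)$. Let $q$ be the corresponding point, and let $w$ be the function of Lemma \ref{lemgrowth}.

For small $r$ we have $\omega(3r)\le2\omega(r)$. By \eqref{lambda} and \eqref{apriori}, integration along a segment gives
\[
u(x_0+y)-u(x_0)\le\pi(y)+2M|y|,\qquad|y|\le\lambda .
\]
For $\zeta\in\bar B_{\eps_0}(\zeta_*)$ we have $\pi(\zeta)=q\cdot\zeta$, and therefore $w(2\lambda\zeta)\le M\lambda/8+L\lambda^2$.

Let $\mathcal T$ be the tube of Lemma \ref{lemhit} with $e_*=\zeta_*-e$. Its points are $x_0+y$ with $y=\lambda(\zeta-e)+r\sigma_0\xi$, where $\zeta\in\bar B_{\eps_0}(\zeta_*)$ and $|\xi|\le\eta$. Since $w$ is convex and nonnegative, Lemma \ref{lemgrowth} and $r^2\le\lambda\le Cr$ give
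\[
D^ew(y)\le\frac{w(y+\lambda e)}{\lambda}\le\frac{w(2\lambda\zeta)+w(2r\sigma_0\xi)}{2\lambda}\le\frac M{16}+C\eta^2+Cr .
\]
Take $\eta=c\sqrt M$, with $c$ so small that $\eta\le1$ and $C\eta^2\le M/4$. Since $M\ge\omega(r)$, we have $\eta\ge\sqrt r$ for small $r$. Using $q\cdot e\le\pi(e)$ and $|y|\le Cr$, we conclude that
\begin{equation}\label{ontube}
G_e\le M/2+Cr\qquad\text{on }\mathcal T .
\end{equation}

\noindent{\bf 2.} \emph{The tube is seldom reached.}
Let $\theta$ be the minimum of $2r^2$ and the entry time of $X^x$ into $\mathcal T\cup\Sc$. Apply \eqref{mart} as an equality at $x$ and as an inequality at $x-\delta e$. By \eqref{flow},
\[
u(x)-u(x-\delta e)\le E\big[u(X^x_\theta)-u(X^x_\theta-\delta e)\big]+C\delta r .
\]
Dividing by $\delta$ and using bounded convergence, we get
\begin{equation}\label{submart}
G_e(x)\le E\,G_e(X^x_\theta)+Cr .
\end{equation}
Put
\[
N=1+r^{-1}\sup_{t\le2r^2}\|X_t^x-x_0\|,\qquad \Theta=\frac{\omega(rN)}{\omega(r)}\ge1 .
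\]
The definition of $A$ gives $G_e(X^x_\theta)\le M\Theta$. On $\Sc$ we have $D^eu\le D^eh$, because $u\ge h$ with equality on $\Sc$. So if $X^x_\theta\in\Sc$, then \eqref{hyp} and $A\ge2A_0$ give $G_e(X^x_\theta)\le M\Theta/2$.

Let $H$ be the event that $X^x$ meets $\mathcal T$ by time $2r^2$. On $H$ we have $X^x_\theta\in\mathcal T\cup\Sc$. In view of \eqref{ontube}, in all cases
\[
G_e(X^x_\theta)\le M\Theta-\tfrac12M\,1_H+Cr .
\]
Insert this into \eqref{submart}, and recall that $\eps\le r$ and $M\ge\omega(r)$. We obtain
\begin{equation}\label{PH}
P(H)\le2(E\Theta-1)+Cr/\omega(r).
\end{equation}

\noindent{\bf 3.} \emph{Conclusion.}
Let $\ell=|\log r|$ and $\phi(\ell)=-\log\omega(e^{-\ell})$. Then $\phi'(\ell)$ equals $a$, $a/(2\sqrt\ell)$ or $2/((n-3)\ell)$, according as $n\le2$, $n=3$ or $n\ge4$. In each case $\phi'\le2\phi'(\ell)\le1$ on $[\ell/2,\ell]$ for small $r$. Hence $\Theta\le N^{2\phi'(\ell)}$ on $\{N\le r^{-1/2}\}$. Lemma \ref{lemexp} gives $EN^2\le C$, so the complementary event has probability at most $Cr$. By Jensen's inequality,
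\[
E\Theta\le(EN)^{2\phi'(\ell)}+Cr/\omega(r)\le1+C\phi'(\ell)+Cr/\omega(r).
\]
For small $r$ we have $r\le r/\omega(r)\le\phi'(\ell)$. Comparing \eqref{PH} with Lemma \ref{lemhit}, we arrive at
\[
\capa\big(c\sqrt{A\,\omega(r)}\big)\le C\phi'(\ell).
\]
If $n\le2$, this says $1\le Ca$. If $n=3$, the left side is at least $1/(2a\sqrt\ell)$ for small $r$, so $1\le Ca^2$. Both are impossible when $a_0$ is small enough, so in these dimensions $r<r_0$ cannot occur. If $n\ge4$, the inequality reads $A^{(n-3)/2}/\ell\le C/\ell$, and so $A\le C$. In every case $A$ is bounded as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} under {\bf (H2b)}]
{\bf 1.} \emph{Proof of (2).} Fix $x_0\in\Oc$. By Lemmas \ref{lemint} and \ref{lempart}, the set
\[
K_i=\conv\{\nabla v_j(x_0):j\in J_i(x_0)\}
\]
is well defined and nonempty. It is contained in $\partial v_i(x_0)$, since $v_j-g_{ij}$ touches $v_i$ from below at $x_0$ for $j\in J_i(x_0)$. We show by induction on $\#T_i(x_0)$ that, for some $C,a>0$,
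\begin{equation}\label{ind}
\dist(p,K_i)\le C\omega_a(|x-x_0|)\qquad\text{for all }x\in\R^n,\ p\in\partial v_i(x).
\end{equation}
If $T_i(x_0)$ is empty, this is Lemma \ref{lemint}. Otherwise $h_i=\max_{j\in T_i(x_0)}(v_j-g_{ij})$ near $x_0$. By Lemma \ref{lempart}, each such $j$ satisfies the induction hypothesis, and $K_j\subset K_i$. The formula for the subdifferential of a maximum gives \eqref{hyp} near $x_0$, with $K=K_i$. As $h_i$ is Lipschitz, \eqref{hyp} holds everywhere for a larger $A_0$. Decreasing $a$ if necessary, we apply Proposition \ref{key} and obtain \eqref{ind}.

Integrating \eqref{ind} along a segment gives the upper half of the expansion in (2). The lower half follows from $K_i\subset\partial v_i(x_0)$. The statement about $\ker\sigma_i(x_0)^\top$ is in Lemma \ref{lemgrowth}.

\medskip
\noindent{\bf 2.} \emph{Proof of (1).} It suffices to argue near each point $x_1\in\Uc_i$. If $x_1\in\Cc_i$, use Lemma \ref{lemint}. If $\rank\sigma_i(x_1)=n$, Lemma \ref{lemgrowth} gives $|u(x+y)-u(x)-q\cdot y|\le C|y|^2$ for $x$ near $x_1$, $q\in\partial u(x)$ and small $y$. So $u$ is $C^{1,1}$ near $x_1$.

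In the remaining case $T_i(x_1)=\{j\}$, and $x_1\in\Cc_j$ by Lemma \ref{lempart}. Choose $R_1>0$ such that $\bar B_{3R_1}(x_1)\subset\Oc\cap\Cc_j$ and $h=v_j-g_{ij}$ on this ball. By Lemma \ref{lemint} for regime $j$, condition \eqref{hyp} holds at each $x_0\in\Sc\cap\bar B_{2R_1}(x_1)$, with $K=\{\nabla v_j(x_0)\}$ and with $A_0$ independent of $x_0$. Proposition \ref{key} and Lemma \ref{lemint} show that $u$ is differentiable on $B_{2R_1}(x_1)$, and that for these $x_0$
\[
|\nabla u(x)-\nabla u(x_0)|\le A_1\omega_{a/2}(|x-x_0|).
\]
Let $x,x'\in B_{R_1}(x_1)$, with $\delta=|x-x'|$ small. If $\dist(x,\Sc)\ge\delta^{1/10}$, Lemma \ref{lemint} gives $|\nabla u(x)-\nabla u(x')|\le C\delta^{1/10}$. Otherwise, comparison with the point $x_0\in\Sc$ nearest to $x$ bounds this difference by $2A_1\omega_{a/2}(2\delta^{1/10})$. We conclude by \eqref{omega}.

\medskip
\noindent{\bf 3.} \emph{Proof of (3).} By \eqref{mart} and It\^o's formula, $v_j$ is a viscosity solution of $\rho v_j-\Lc_jv_j=f_j$ in $\Cc_j\cap\Oc$, where $\Lc_j$ is the generator of regime $j$. For smooth coefficients it is then a distributional solution \cite{Is}. Hence it is smooth there, by H\"ormander's theorem \cite{Ho}.

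Suppose that $v_i$ is not differentiable at $x_0\in\Oc$. Write $V_l=\sigma_i^l\cdot\nabla$. By (2), there are $j,k\in J_i(x_0)$ such that $\varphi=(v_j-g_{ij})-(v_k-g_{ik})$ satisfies
\[
\varphi(x_0)=0,\qquad\nabla\varphi(x_0)\ne0,\qquad V_l\varphi(x_0)=0\quad\text{for all }l .
\]
We now use the classical argument for characteristic points, compare \cite{De}. By (H2b), some bracket $[V_l,V_{l'}]\varphi$ is nonzero at $x_0$. Thus $V_{l'}V_l\varphi(x_0)\ne0$ for some $l,l'$. Since $V_{l'}\varphi(x_0)=0$, the gradients of $\varphi$ and $V_l\varphi$ are independent at $x_0$. The points of $\Oc\cap\Cc_j\cap\Cc_k$ where $\varphi=V_l\varphi=0$ and these gradients are independent form a smooth submanifold of codimension two. There are finitely many triples $(j,k,l)$.
\end{proof}

\section{Optimality of the results}

\begin{proof}[Proof of Theorem \ref{sharp}(1)]
{\bf 1.} \emph{The example.} Write $x=(x',y)\in\R^{n-1}\times\R$. In both regimes let
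\[
dX'_t=\sqrt2\,dW'_t,\qquad dY_t=\sqrt2\,X'_t\cdot dW''_t,\qquad\text{so that}\quad\Lc=\Delta_{x'}+|x'|^2\partial_y^2 .
\]
Here $W'$ and $W''$ are independent Brownian motions in $\R^{n-1}$. The bracket condition holds because $[\partial_{x_1},x_1\partial_y]=\partial_y$. Put
\[
F(x)=\Lambda\,\frac{|x'|^2}{1+|x'|^2}\,\frac{e^y}{1+e^y}-1,\qquad
f_1=F-\rho,\quad f_2=0,\quad g_{12}=1,\quad g_{21}=\Lambda/\rho .
\]
A stay in regime 1 never earns more than $g_{21}$, so $v_2=0$. By \eqref{stop},
\[
w(x):=v_1(x)+1=\sup_\tau E\int_0^\tau e^{-\rho t}F(X^x_t)\,dt,\qquad\Sc_1=\{w=0\}.
\]
The function $w$ is nonnegative, radial in $x'$ and nondecreasing in $y$. It is $C^1$ by Theorem \ref{main}. Taking $\tau=\infty$, we see that we can fix $\Lambda>1$ so that $w(0,y)>0$ for large $y$.

On the strip $|x'|\le r_1:=(2\Lambda)^{-1/2}$ we have $F\le-1/2$. This yields a comparison principle.
\begin{quote}
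$(*)$ Let $Q$ be a bounded open subset of the strip, and let $\varphi\ge0$ be smooth with $\Lc\varphi\le1/2$ in $Q$. If $w\le\varphi$ on $\partial Q$, then $w\le\varphi$ in $Q$.
\end{quote}
To prove it, apply the equality in \eqref{mart}, and It\^o's formula for $\varphi$, up to the exit time from $Q\cap\{w>0\}$. At that time $w\le\varphi$.

Let $c_0=1/(4n)$. As $y\to-\infty$, we have $w(x',y)\le E\int_0^\infty e^{-\rho t}F^+(X_t^x)\,dt\to0$, uniformly on the strip. Apply $(*)$ with $Q=B_{r_1}((0,y))$ and $\varphi=c_0|\cdot-(0,y)|^2$. It shows that $w(0,y)=0$ for very negative $y$. After translating the variable $y$, we may therefore assume that
\[
w(0,0)=0,\qquad w(0,y)>0\quad\text{for }y>0 .
\]
Then $\nabla w(0)=0$, and $\mu(r)=\sup_{|x|\le r}|\nabla w(x)|$ tends to $0$ with $r$.

\medskip
\noindent{\bf 2.} \emph{The switching region is thin at the origin.} We claim that $w(x',0)\ge c_0|x'|^2/2$ for small $|x'|$. Suppose that this fails for a small value $r=|x'|$. By symmetry it fails on the whole sphere of radius $r$. Let
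\[
Q=\{|x'|<r,\ |y|<Nr^2\},\qquad\varphi=c_0\big(|x'|^2+(y-r^2)^2/r^2\big).
\]
Then $\Lc\varphi\le1/2$ in $Q$. For fixed $N$, we have $|w(x',y)-w(x',0)|\le N\mu(2r)r^2=o(r^2)$ on $\bar Q$. Thus $w\le\varphi$ on the lateral boundary. Lemma \ref{lemgrowth} gives $w(x',0)\le C|x'|^2$. So $w\le\varphi$ also holds on $|y|=Nr^2$, provided $N$ is fixed with $c_0(N-1)^2\ge C+1$. Now $(*)$ gives $w(0,r^2)=0$, a contradiction.

The claim and the mean value theorem show that, near the origin,
\begin{equation}\label{thin}
w(x)=0\quad\Longrightarrow\quad c_0|x'|^2/2\le\mu(|x|)\,|y| .
\end{equation}
On $\{w>0,\ x'\ne0\}$ the operator $\Lc$ is elliptic and $w$ is smooth. There $(\rho-\Lc)w_y=F_y>0$. Since $w_y\ge0$, it follows that $w_y>0$ on this set.

\medskip
\noindent{\bf 3.} \emph{A barrier.} Put $\nu=(n-3)/2$, and introduce the coordinates
\[
|x'|^2/2=R\sin\vartheta,\qquad y=R\cos\vartheta,\qquad\ell=-\log R,\qquad0<\vartheta<\pi .
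\]
On functions of $(\ell,\vartheta)$,
\[
\Lc=\frac{2\sin\vartheta}{R}\big(\partial_\ell^2-(\nu+1)\partial_\ell+\Dc\big),\qquad
\Dc=\partial_\vartheta^2+(\nu+1)\cot\vartheta\,\partial_\vartheta .
\]
Write $S=\sin\vartheta$. For real $\gamma$,
\[
\Dc S^{-\gamma}=\gamma(\gamma-\nu)S^{-\gamma-2}+\gamma(\nu+1-\gamma)S^{-\gamma},
\]
and $\Dc(-\log S)=1$ when $\nu=0$. Define
\[
\begin{array}{lll}
G=S^{-\nu}+S^{-\nu+1/4},\quad&\Phi(\ell)=\ell^{-1/(2\nu)}\quad&\text{if }n\ge4,\\[1mm]
G=1-S-\log S,&\Phi(\ell)=e^{-\sqrt\ell}&\text{if }n=3 .
\end{array}
\]
In both cases $G\ge0$ and $\Dc G+G\le C_0$ for some $C_0\ge1$. Indeed, the most singular term of $\Dc G+G$ as $S\to0$ is a negative multiple of $S^{-\nu-7/4}$ in the first case, and is $-1/S$ in the second. Let $\delta=1/(2C_0)$ and
\[
\psi=\Phi(\ell)+\delta\,\Phi'(\ell)\,G(\vartheta).
\]
We have $\Phi'<0$, and $\Phi''$ and $\Phi'''$ are $o(|\Phi'|)$. Hence, for large $\ell$,
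\[
\big(\partial_\ell^2-(\nu+1)\partial_\ell+\Dc\big)\psi\ge|\Phi'|\big(\tfrac34-\delta(G+\Dc G)\big)\ge\tfrac14|\Phi'| .
\]
Where $\psi\ge0$ we have $G\le\Phi/(\delta|\Phi'|)$, and therefore
\begin{equation}\label{beta}
\sin\vartheta\ge\beta(\ell):=\begin{cases}(2\nu\ell/\delta)^{-1/\nu},&n\ge4,\\ e^{-2\sqrt\ell/\delta},&n=3.\end{cases}
\end{equation}
At such points, for large $\ell$, we get $\Lc\psi\ge\frac12e^\ell\beta(\ell)|\Phi'(\ell)|\ge\rho\Phi\ge\rho\psi$.

\medskip
\noindent{\bf 4.} \emph{Conclusion.} Take $a_1=4/\delta$, and suppose that the assertion is false. This means that $\mu(r)=o(|\log r|^{-1/\nu})$ if $n\ge4$, and $\mu(r)=o(e^{-a_1\sqrt{|\log r|}})$ if $n=3$.

Near the origin $|x|\le e^{-\ell/3}$. By \eqref{thin}, the zeros of $w$ satisfy $\sin\vartheta\le\mu(e^{-\ell/3})/c_0=o(\beta(\ell))$. Let
\[
V=\{0<R<R_0,\ x'\ne0,\ \psi>0\}.
\]
By \eqref{beta}, for $R_0$ small, $\bar V\setminus\{0\}$ is contained in $\{w>0,\ x'\ne0\}$. On the compact set $\bar V\cap\{R=R_0\}$ we thus have $w_y\ge c\psi$ for some $c>0$. On the rest of $\partial V$, including the origin, $\psi$ extends by $0$. Since $(\rho-\Lc)(c\psi-w_y)<0$ in $V$, the maximum principle gives $w_y\ge c\psi$ in $V$.

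At a point $(x',0)$ with $|x'|=r$ small, we have $\vartheta=\pi/2$ and $\psi\sim\Phi(\ell)$. Therefore
\[
\mu(r)\ge\tfrac c2\,\Phi\big(2|\log r|+\log2\big).
\]
This contradicts the assumed decay of $\mu$, because $1/(2\nu)<1/\nu$ when $n\geq4$, and $\sqrt2<a_1$ when $n=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(2)]
Take $x_0=0$, and choose $p\ne0$ with $\sigma(0)^\top p=0$. Let $\varphi\in C_c^\infty(\R^n)$ satisfy $|\varphi|\le1$ and $\varphi(x)=p\cdot x$ near $0$. Let $\chi:\R^n\to[0,1]$ be smooth, positive outside the origin, equal to $|x|^2$ near $0$ and to $1$ outside a ball. Since $\sigma$ is Lipschitz,
\[
|\sigma^\top\nabla\varphi|^2+|\sigma^\top\nabla\chi|^2\le C\chi .
\]
For $0<\eps\le1$, the function $\psi_\eps=(\varphi^2+\chi^2+\eps^2)^{1/2}$ satisfies $|\varphi|\le\psi_\eps\le2$ and
\[
\Lc\psi_\eps\le|\Lc\varphi|+|\Lc\chi|+\frac{|\sigma^\top\nabla\varphi|^2+|\sigma^\top\nabla\chi|^2}{2\psi_\eps}\le C_1,
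\]
with $C_1$ independent of $\eps$. Let all switching costs equal $2$, and take
\[
f_1=-2\rho-C_1,\qquad f_2=-f_3=(\rho-\Lc)\varphi .
\]
The bounded smooth triple $\bar v=(\psi_\eps-2,\varphi,-\varphi)$ satisfies $(\rho-\Lc)\bar v_i\ge f_i$ and $\bar v_i\ge\bar v_j-2$. It\^o's formula along any control gives $v_i\le\bar v_i$. Never switching gives $v_2\ge\varphi$ and $v_3\ge-\varphi$. Hence
\[
|\varphi|-2\le v_1\le\psi_\eps-2 .
\]
Letting $\eps\to0$, we find $v_1(0)=-2$ and $v_1(x)\ge v_1(0)+|p\cdot x|$ near $0$. So $v_1$ is not differentiable at $0$.

Finally, apply this in $\R^2$ with $b=0$ and the columns $\partial_{x_1}$ and $x_1\partial_{x_2}$. Add $n-2$ independent Brownian coordinates on which the profits do not depend. Then (H2b) holds on $\R^n$, the same bounds on $v_1$ remain valid, and $v_1$ has a kink at every point of $\{0\}\times\R^{n-2}$.
\end{proof}

\section*{Appendix: Proof of Theorem \ref{main} under (H2a)}

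We show that every $v_i$ is locally $C^{1,1/2}$ in $\Oc$. All assertions of the theorem then follow, since $v_i-v_j$ has a minimum at $x_0$ whenever $j\in J_i(x_0)$. We use the notation of Section 3, and argue near a point $x_1\in\Oc$ by induction on $\#T_i(x_1)$.

In $\Cc_i\cap\Oc$, the function $u$ is a classical solution of $\rho u-\Lc u=f$. To see this, solve the Dirichlet problem with boundary values $u$ on a small ball \cite[Theorem 6.13]{GT}, and identify the solution with $u$ by \eqref{mart}. This settles the case $T_i(x_1)=\emptyset$.

Otherwise, by Lemma \ref{lempart} and induction, each $v_j$ with $j\in T_i(x_1)$ is $C^{1,1/2}$ near $x_1$. At each $x_0\in\Sc$ near $x_1$, one of the corresponding functions $v_j-g_{ij}$ touches $u$ from below. Its tangent affine function $P$ satisfies $P(x_0)=u(x_0)$ and $u-P\ge-C|\cdot-x_0|^{3/2}$. This holds on all of $\R^n$, because $u$ is Lipschitz. By \eqref{gauss}, $E(u-P)(x_0+\sigma(x_0)W_{r^2})\le Cr^2$. The Gaussian density involved is at least $cr^{-n}$ on $B_r(x_0)$, so
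\begin{equation}
\frac1{|B_r|}\int_{B_r(x_0)}|u-P|\le Cr^{3/2},\qquad r\le1. \tag{A.1}
\end{equation}

Now let $x$ be near $x_1$, let $r$ be small, and put $R=\dist(x,\Sc)$. Let $x_0\in\Sc$ be nearest to $x$. If $R\le4r$, then by (A.1) the mean of $|u-P|$ over $B_r(x)$ is at most $Cr^{3/2}$. If $R>4r$, then $\Lc(u-P)$ is bounded in $B_R(x)$. The local maximum principle and the interior $W^{2,p}$ estimate \cite[Theorems 9.20 and 9.11]{GT}, together with (A.1), give
\[
[\nabla u]_{C^{1/2}(B_{R/4}(x))}\le CR^{-3/2}\Big(\frac1{|B_R|}\int_{B_R(x)}|u-P|+R^2\Big)\le C .
\]
In both cases $u$ is within $Cr^{3/2}$ of an affine function, in mean over $B_r(x)$. By Campanato's characterization of H\"older spaces \cite{Ca}, $u$ is $C^{1,1/2}$ near $x_1$. \qed

\end{document}
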